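# Robust Mixture Learning without Separation: Local Error Bounds and a Ranked List

Claude

*Autonomous unpublished manuscript*

**Abstract.** In list-decodable mixture learning, the data come from $k$ components with bounded moments and unknown weights $w_i\ge w_{\rm low}$, together with an $\varepsilon$-fraction of outliers that may far exceed the small components. Dmitriev et al. (2024) estimate all means with a list of size $k+O(\varepsilon/w_{\rm low})$, provided that every two means are far apart. We remove this assumption and strengthen the conclusion. For every placement of the means, our algorithm returns an ordered list in which component $i$ is represented among the first $k+\lfloor(1+\delta)\varepsilon/w_i\rfloor$ entries. This is optimal up to the factor $1+\delta$. The error for a component depends on the mass that lies near it, where the earlier bound charged every component for all outliers. The algorithm runs in time $(dt)^{O(t)}\operatorname{poly}(1/(\delta w_{\rm low}))$ when the bounds on the first $t$ moments have sum-of-squares proofs, which covers all sub-Gaussian and all bounded-covariance components.

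## 1 Introduction

A population often consists of groups of very different sizes, and one wants the mean of each. If corrupted records outnumber a group, they can imitate it, so no procedure can return exactly the true means. It can still return a short list that contains them. Dmitriev, Buhai, Tiegel, Wolters, Novikov, Sanyal, Steurer and Yang [1] introduced this task as *list-decodable mixture learning* (LD-ML).

For Gaussian components, their main theorem gives a list of size $k+O(\varepsilon/w_{\rm low})$ and error $O(\sqrt{\log(2+\varepsilon/w_i)})$ for the $i$-th mean. It assumes that all pairs of means are at distance $\gtrsim\sqrt{\log(1/w_{\rm low})}$.

This guarantee is global in three respects. A single close pair of means voids it for every component. Each component pays for the whole outlier mass, although the adversary cannot place that mass next to all of them at once. Finally, a user who wants a large group must inspect a list whose length is set by the smallest conceivable group. We therefore ask:

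*Can each group be recovered at a cost set by its own weight and its own surroundings, wherever the other groups lie?*

**Contributions.** We show that it can, with one algorithm that knows neither $k$, $\varepsilon$ nor the weights.

1. *No separation.* The guarantees hold for arbitrary means. A component is charged only for the components that overlap with it.
2. *A ranked list with a sharp constant.* The estimate of $\mu_i$ appears by position $k+\lfloor(1+\delta)\varepsilon/w_i\rfloor$. Dmitriev et al. identify $\varepsilon/\min_iw_i$ as the unavoidable overhead. A prefix of our list attains it up to $1+\delta$, however pessimistic $w_{\rm low}$ is.
3. *A shared outlier budget.* The outlier mass is split as $\varepsilon=\sum_j\varepsilon_j$ according to the nearest mean. For a separated mixture, component $i$ pays only for $\varepsilon_i$, and the weighted mean squared error is $O(1)$.

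The main new ingredient is a packing theorem (Theorem B.2). It bounds the number of well-spaced candidates that can pass a certain convex test, with no assumption on where the true means are.

| | [1], separated means | [1], arbitrary means | This paper, arbitrary means |
|---|---|---|---|
| List size | $k+O(\varepsilon/w_{\rm low})$ | $O(1/w_{\rm low})$ | $k+\lfloor(1+\delta)\varepsilon/w_{\rm low}\rfloor$ |
| Position of estimate $i$ | unordered | unordered | at most $k+\lfloor(1+\delta)\varepsilon/w_i\rfloor$ |
| Order of the error | $\sqrt{\log(2+\varepsilon/w_i)}$ | $\sqrt{\log(2/w_i)}$ | $\sqrt{\log(2/\tilde w_i)}$ |

*Table 1: Guarantees for components $\mathcal N(\mu_i,I_d)$ and fixed $\delta>0$. The local weight $\tilde w_i$ is defined in (2.3). It is always at least $w_i$, and it equals $w_i/(w_i+\varepsilon_i)$ for separated means.*

## 2 Settings

Fix an even integer $t\ge2$. The letter $s$ always ranges over $\{2,4,\dots,t\}$, and $c_s=(s-1)!!\le s^{s/2}$. For polynomials, $f\preceq g$ means that $g-f$ is a sum of squares.

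### 2.1 List-decodable mixture learning

**Definition 2.1.** A distribution on $\mathbb R^d$ with mean $\mu$ is *bounded* if $\mathbb E\langle x-\mu,v\rangle^s\le c_s\|v\|^s$ for all $s$ and $v$. It is *certifiably bounded* if these inequalities hold with $\preceq$, as polynomials in $v$.

The bounded distributions are exactly the class studied in [1]. For $t=2$ the two notions coincide, and $\mathcal N(\mu,I_d)$ is certifiably bounded for every $t$. More generally, [7, Theorem 1.6] states that every $1$-sub-Gaussian distribution satisfies $\mathbb E\langle x-\mu,v\rangle^s\preceq(Cs)^{s/2}\|v\|^s$ for all even $s$, with $C$ universal. Such a distribution is therefore certifiably bounded after rescaling by a constant.

We observe i.i.d. samples from
$$\mathcal X=\sum_{i=1}^kw_iD_i+\varepsilon Q,\qquad \sum_iw_i+\varepsilon=1.\tag{2.1}$$
Here $D_i$ is bounded with mean $\mu_i$, the distribution $Q$ is arbitrary, $\varepsilon\ge0$, and $w_i\ge w_{\rm low}$ for a known $w_{\rm low}\in(0,1/2]$. We write $\Delta_{ij}=\|\mu_i-\mu_j\|$.

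The tail bound given by Markov's inequality, and its inverse, are
$$\tau(r)=\min_sc_sr^{-s},\qquad\psi(\alpha)=\min_s(c_s/\alpha)^{1/s}\le\min_s\sqrt s\,\alpha^{-1/s},$$
with $\tau(0)=\infty$. Both functions decrease, $\psi(1)=1$, and $\alpha\psi(\alpha)$ increases. We often use that, for $\lambda\ge1$,
$$\tau(r)\le\alpha\iff r\ge\psi(\alpha),\qquad\tau(\lambda r)\le\lambda^{-2}\tau(r),\qquad\psi(\alpha/\lambda)\le\sqrt\lambda\,\psi(\alpha).\tag{2.2}$$

### 2.2 Local weights

Let $V_1,\dots,V_k$ be the Voronoi partition of $\mathbb R^d$ by the means, with ties broken by index. Put
$$\varepsilon_j=\varepsilon Q(V_j),\qquad p_j=w_j+\varepsilon_j,\qquad p(N)=\sum_{j\in N}p_j.$$
Thus $\sum_j\varepsilon_j=\varepsilon$ and $\sum_jp_j=1$.

Given a scale $\Gamma$, the *overlap* of $j$ with $i$ is $o_{ij}=(w_i+p_j)\,\tau(\Delta_{ij}/\Gamma)$. A set $N\subseteq[k]$ containing $i$ is a *neighborhood* of $i$ if $\sum_{j\notin N}o_{ij}\le w_i$. The *local weight* and *local contamination* of component $i$ are
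$$\tilde w_i=\max_{N\text{ neighborhood of }i}\frac{w_i}{p(N)},\qquad\tilde\varepsilon_i=\frac1{w_i}\Big(\varepsilon_i+\sum_{j\ne i}\min\{p_j,o_{ij}\}\Big).\tag{2.3}$$
The set $[k]$ is always a neighborhood. So these definitions impose no condition on the mixture, and $\tilde w_i\ge w_i$.

## 3 Main results

### 3.1 Upper bounds for arbitrary mixtures

**Theorem 3.1.** Let $\delta,\beta\in(0,1]$ and $\Gamma=C/\sqrt\delta$, where $C$ is a universal constant. Let $\mathcal X$ be any mixture (2.1) with certifiably bounded components. There is an algorithm that takes $t,w_{\rm low},\delta$ and
$$n=(dt)^{O(t)}\operatorname{poly}\big(1/(\delta w_{\rm low})\big)\log(2/\beta)$$
samples, runs in time $\operatorname{poly}(n)$, and returns an ordered list $L$. With probability at least $1-\beta$, all of the following hold.

1. $|L|\le k+\lfloor(1+\delta)\varepsilon/w_{\rm low}\rfloor$.
2. For every $i\in[k]$, some $\hat\mu_i$ among the first $k+\lfloor(1+\delta)\varepsilon/w_i\rfloor$ entries satisfies
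$$\|\hat\mu_i-\mu_i\|\le\Gamma\,\psi(\tilde w_i).$$
3. If $\zeta_i:=\tilde\varepsilon_i+w_{\rm low}^2\le1/4$, the same entry satisfies
$$\|\hat\mu_i-\mu_i\|\le\Gamma\,\zeta_i\,\psi(\zeta_i).$$

If the components are only bounded, a variant of the algorithm has the same guarantees apart from the running time.

The proof is in Appendix C. We first specialize to separated mixtures.

**Corollary 3.2 (Separated case).** If $\Delta_{ij}\ge2\Gamma\psi(\min\{w_i,w_j\})$ for all $i\ne j$, then
$$\|\hat\mu_i-\mu_i\|\le\Gamma\,\psi\Big(\frac{w_i}{w_i+\varepsilon_i}\Big)\quad\text{for all }i,\qquad\text{and}\qquad\sum_iw_i\|\hat\mu_i-\mu_i\|^2\le\Gamma^2.$$

*Proof.* By (2.2), $o_{ij}\le(w_iw_j+p_jw_i)/4$. Hence $\{i\}$ is a neighborhood of $i$, and $\tilde w_i=w_i/p_i$. The second claim follows from $\psi(\alpha)^2\le1/\alpha$ and $\sum_ip_i=1$. ∎

**Gaussian and sub-Gaussian case.** With logarithmically many moments, the error has a closed form.

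**Corollary 3.3.** Fix $\delta$, and let $t$ be the least even integer at least $10\log(1/w_{\rm low})$. For arbitrary means, set
$$\theta_i=w_{\rm low}^2+\frac1{w_i}\Big(\varepsilon_i+\sum_{j\ne i}(w_i+p_j)\,e^{-\Delta_{ij}^2/(25\Gamma^2)}\Big).$$
Then $\|\hat\mu_i-\mu_i\|=O(\sqrt{\log(2+\theta_i)})$. If $\theta_i\le1/8$, the error is $O(\theta_i\sqrt{\log(1/\theta_i)})$.

*Proof.* For this $t$, we have $\psi(\alpha)=O(\sqrt{\log(2/\alpha)})$ on $[w_{\rm low}^2,1]$. Let $x_j=\Delta_{ij}^2/(25\Gamma^2)$. If $x_j\ge1/2$, the choice $s=\min\{t,2\lceil2x_j\rceil\}\le8x_j$ gives
$$\tau(\Delta_{ij}/\Gamma)\le e^{-s/2}\le e^{-2x_j}+w_{\rm low}^5.$$
Also $\sum_j(w_i+p_j)\le2/w_{\rm low}$. For $N=\{j:x_j<\log(2+2\theta_i)\}$ we obtain
$$\sum_{j\notin N}o_{ij}\le\frac{w_i\theta_i}{2+2\theta_i}+2w_{\rm low}^4\le w_i,\qquad p(N)\le w_i\big(1+\theta_i(2+2\theta_i)\big).$$
Part 2 of the theorem gives the first bound. If $\theta_i\le1/8$, then $x_j\ge1/2$ for every $j\ne i$, so $\zeta_i\le\theta_i+2w_{\rm low}^3\le2\theta_i$. Part 3 gives the second bound. ∎

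**Comparison with prior work.** Take $\delta$ constant. Theorem 3.3 of [1] requires separation $\gtrsim\sqrt t\,w_{\rm low}^{-4/t}+f(w_{\rm low})$, where $f$ is the error of a base learner. Its general error bound is of order at least $\psi(w_i/(w_i+\varepsilon))$. Corollary 3.2 needs less separation, replaces $\varepsilon$ by $\varepsilon_i$, and has no term $f$.

Under the separation of [1], we also have $\zeta_i\le\varepsilon_i/w_i+3w_{\rm low}^2$. So part 3 recovers the refined Gaussian bound of [1, Corollary 3.4], again with $\varepsilon_i$ in place of $\varepsilon$. Without separation, [1, Corollary B.5] has list size $O(1/w_{\rm low})$ and an error bound that corresponds to the trivial neighborhood $[k]$. Appendix A gives examples with unbounded gaps.

The two theorems differ in form. The result of [1] is a reduction to unspecified base learners, while ours is an explicit algorithm whose efficiency rests on certifiability. This is the standard condition under which efficient base learners are known for moment classes [4, 5, 7].

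### 3.2 Information-theoretic lower bounds

All mixtures below have certifiably bounded components, and the algorithm may know $\mathcal X$ exactly. Part (a) is the observation from the introduction of [1].

**Proposition 3.4.**

(a) *Position.* Let $k,h\ge1$ be integers, $w=1/(k+h)$ and $\varepsilon=hw$. For every algorithm and every $R$, there is a mixture with all $w_i=w$ on which, with probability at least $1-\varepsilon$, some mean is farther than $R$ from each of the first $k+\varepsilon/w-1$ entries.

(b) *Error.* Let $K,\ell\ge1$ and $1\le k\le2K$ be integers, $w=1/(2K)$ and $d=2\ell K$. For every algorithm returning at most $\ell$ points, there is a $k$-component mixture with all $w_i=w$ and all $\Delta_{ij}\ge\psi(w)$ on which, with probability at least $1/2$, every mean has error at least $\psi(w)/2\ge\psi(\tilde w_i)/2$.

(c) *Overlap.* Take any distinct means and any weights summing to one. If $\sum_{j\ne i}w_j\tau(\Delta_{ij})\ge w_i$ for some $i$, then the mixture of point masses with these parameters is also an outlier-free mixture of $k-1$ components, none lighter than $\min_jw_j$.

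By (b), the rate $\psi(\tilde w_i)$ cannot be improved in general. This is so whether the competing mass consists of outliers ($k=1$), of other components ($k=2K$), or of both.

Part (c) shows that the overlap sum is the right quantity for *every* configuration of equally weighted means. Let $\varepsilon=0$. If $\sum_{j\ne i}\tau(\Delta_{ij})\ge1$ for some $i$, an algorithm that is not told $k$ and satisfies part 1 of Theorem 3.1 cannot give each mean its own entry. Conversely, if $\sum_{j\ne i}\tau(\Delta_{ij}/(3\Gamma))\le1$ for all $i$, then all $\tilde w_i=1$, and our errors are at most $\Gamma\le\min_{i\ne j}\Delta_{ij}/3$. The two thresholds differ by a constant rescaling of the means.

## 4 Algorithm sketch

The algorithm of [1] cuts the sample into pieces, each meant to hold at most one component. Without separation such pieces need not exist. We work instead with *candidates* $(m,r)$, each proposing that some mean lies within distance $r$ of $m$. Appendix B has the formal definitions.

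### 4.1 Isolated candidates

The *weight* $a(m,r)$ is the largest mass of data that has bounded moments once each point may be moved by $r$. A candidate is *isolated* if the mass around it at scales $R=r,2r,4r,\dots$, discounted by $\tau(R)$, is a small fraction of its weight.

Euclidean balls cannot measure this surrounding mass, because noise can have length $\sqrt d$. We measure it with a convex body that contains most of the noise of every admissible component, and a convex program selects the best such body. The same body must serve all scales, which avoids a logarithmic loss under polynomial tails.

The packing theorem says that a well-spaced family of isolated candidates of weight at least $\alpha$ has at most $k+(1+\delta)\varepsilon/\alpha$ members. The difficulty is that a spurious candidate could be assembled from the tails of many true components, at no cost to the adversary. Lemma D.1 shows that this cannot happen if those components have isolated candidates of their own.

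### 4.2 Descent: shrinking the radius

We start with a large radius and halve it repeatedly. At each radius we keep a well-spaced set of isolated candidates, which is small by the packing theorem. Around each of them, a semidefinite program proposes centers for the next radius. Component $i$ is tracked at least until the radius reaches order $\psi(\tilde w_i)$.

### 4.3 Ascent: ranking the estimates

We then visit the stored candidates from small radius to large. A candidate far from all current entries becomes a new entry, labeled by its weight. Any other candidate can only raise the label of a nearby entry. For every $\alpha$, the entries with label at least $\alpha$ come from a well-spaced family, so sorting by label gives the ranking. A final convex program polishes each entry and yields part 3 of the theorem.

## 5 Related work

**List-decodable mean estimation.** Efficient algorithms begin with [2], and [3, 4] obtain smaller error from higher moments. Our refinement step (Lemma E.3) adapts known ideas. One parameter per data point, a common dominating variable and repeated recentering come from [2, 4]. Minimizing a Euclidean norm to force correlation with the inliers comes from [8, 9]. For exactly Gaussian inliers, [10] shows that a longer list can buy higher accuracy.

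**Robust mixture learning.** The closest work is [1]. Separated mixtures with outlier mass below the smallest weight are treated in [3, 4, 5, 6]. We take from [6] the ideas of testing a candidate by a convex program for a well-concentrated subset and of scanning candidates by increasing scale. That paper also handles unknown component scales, which we do not. Pruning along directions between candidates appears in [1, 3]. The analysis of our polishing step ends with the resilience argument of [11].

**Small separation.** For spherical Gaussians without outliers, [12] identifies $\sqrt{\log k}$ as the worst-case separation threshold and refines coarse estimates at separation of order $\min\{\sqrt d,\sqrt{\log k}\}$. Polynomial time near the threshold is achieved in [13]. Fourier methods allow smaller separation for low-dimensional Gaussians [14] and for components with slowly decaying characteristic functions [15]. These results use more about the components than moment bounds.

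## 6 Discussion and future work

A list of essentially minimal length is achievable in LD-ML without any separation, and both the position and the accuracy of an estimate adapt to its component.

Several questions remain. The constant $C$ is large, and we have not tested the algorithm in practice. Our lower bounds concern the moment class, so exactly Gaussian components may allow smaller errors, as in [10]. We do not know whether the same guarantees follow from black-box access to a list-decoder; certifying general moment bounds is believed to be hard [16]. It would also be useful to find local guarantees for components with unknown and different covariances.

## Appendix A: Examples

Take $\delta=1/2$ throughout.

**Half of the data are outliers.** Consider $k$ separated Gaussians of weight $1/(2k)$. The bound of [1] is $O(\sqrt{\log k})$ for each mean. By Corollary 3.2, at least 99% of the means have error $O(1)$, whatever the adversary does.

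**A pessimistic lower bound on the weights.** Let $w_i=\varepsilon=1/(k+1)$ and $w_{\rm low}=k^{-10}$. The bound of [1] allows an unordered list with order $k^9$ entries. Our first $k+1$ entries contain all the estimates.

**Means of low intrinsic dimension.** Suppose the means are $\Delta$-separated and, for each integer $h\ge1$, at most $2^{hD}$ of them lie within $2^h\Delta$ of any one mean. Suppose also that $p_j\le Bw_i$ for all $i,j$. Take $t\ge D+\log_2(B+1)+1$ and $\Delta\ge2\Gamma\sqrt t$. Summing over dyadic shells gives
$$\sum_{j\ne i}o_{ij}\le(B+1)\,w_i\sum_{h\ge1}2^{hD}2^{-ht}\le w_i.$$
Hence every error is at most $\Gamma\psi(1/B)$. For constant $D$ and $B$, constant separation thus gives constant error in polynomial time. The means need not lie near a low-dimensional subspace. The separation required in [1] grows with $k$.

## Appendix B: Algorithm and stage guarantees

### B.1 Detailed setting

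We use the constants
$$\eta=\frac\delta{200},\qquad\Gamma_0=\frac{300}{\sqrt\eta},\qquad\Gamma_1=600\,\Gamma_0,\qquad\kappa=\frac{\Gamma_1}4,\qquad\Gamma=8\,\Gamma_1.$$
Measures are nonnegative and finitely supported. We write $|\nu|$ for total mass, $\nu\wedge\nu'$ for the pointwise minimum, and $B_r$ for the closed ball of radius $r$ about the origin.

The analysis is deterministic. It concerns a probability measure $P=P_0+P_1+\dots+P_k$ and points $\mu_1,\dots,\mu_k$ such that, for all $j\ge1$ and all $s$,
$$w_j:=|P_j|\ge w_*,\qquad\int\langle x-\mu_j,v\rangle^s\,dP_j\preceq w_jc_s\|v\|^s.\tag{B.1}$$
The algorithm sees $P$ and $w_*>0$, but not the decomposition. In Appendices B, D, E and F, we put $\varepsilon=|P_0|$ and $\varepsilon_j=P_0(V_j)$. There, all quantities of Section 2.2 refer to this decomposition, **with $\Gamma_1$ in place of $\Gamma$**.

**Tests.** A linear functional on a space of polynomials is *positive* if it is nonnegative on every $f\succeq0$ in that space. Let $\mathcal T$ be the set of polynomials
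$$q(z)=\sum_s\frac{\tilde{\mathbb E}_s\langle z,v\rangle^s}{c_s},$$
where $\tilde{\mathbb E}_s$ is a positive functional on forms of degree $s$ in $v$, and $\sum_s\tilde{\mathbb E}_s\|v\|^s\le1$. Tests have three properties.

- **(T1)** $\mathcal T$ is compact and convex. It contains $0$, and $\langle z,u\rangle^s/c_s$ for every unit vector $u$.
- **(T2)** Each $q\in\mathcal T$ is nonnegative and convex, is at most $1$ on $B_1$, and satisfies $q(\lambda z)\le\lambda^2q(z)$ for $\lambda\in[0,1]$.
- **(T3)** $\int q(x-\mu_j)\,dP_j\le w_j$ for all $q\in\mathcal T$ and $j\ge1$.

For (T1), the functionals have positive semidefinite moment matrices of bounded trace, and evaluation at $u$ is positive. For (T2), the second derivative of $\langle z,v\rangle^s$ in direction $h$ is the square $s(s-1)\langle z,v\rangle^{s-2}\langle h,v\rangle^2$, and $\langle z,v\rangle^s\preceq\|v\|^s$ for $z\in B_1$. Here and below we use that $0\preceq f\preceq g$ implies $f^l\preceq g^l$. Property (T3) follows from (B.1).

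**Definition B.1.** A measure $\nu\le P$ is an *$(m,r)$-core* if
$$\int\min_{\|y-m\|\le r}q(x-y)\,d\nu(x)\le|\nu|\qquad\text{for all }q\in\mathcal T.$$
It is a *weak* core if this holds with $2|\nu|$ on the right. Let $a(m,r)$ be the largest mass of an $(m,r)$-core. Define the *window* and its mass by
$$\phi_{q,m,R}(x)=\max_{\|y-m\|\le24R}\Big(1-\eta\,q\big(\tfrac{x-y}3\big)\Big)_+,\qquad W_q(m,R)=\int\phi_{q,m,R}\,dP.$$
The pair $(m,r)$ is *isolated* if $a(m,r)\ge w_*$ and some $q\in\mathcal T$ satisfies
$$\sum_{R\in\{r,2r,4r,\dots\}}\tau(R)\,W_q(m,R)\le\eta\,a(m,r).\tag{B.2}$$

By (T3), $P_j$ is an $(m,r)$-core whenever $\|m-\mu_j\|\le r$.

### B.2 The algorithm

**Algorithm 1.** Let $r_{\max}$ be the least power of two that is at least $\max\{\sqrt d,\Gamma_0\psi(w_*)\}$. Let $C_{r_{\max}}$ be the support of $P$.

1. **Descent.** For $r=r_{\max},r_{\max}/2,\dots,1$:
   - Scan the points $m\in C_r$ for which $(m,r)$ is isolated, by decreasing $a(m,r)$. Add $m$ to $M_r$ if it is at distance at least $8r$ from every point already in $M_r$.
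   - For each $m\in M_r$, choose $q\in\mathcal T$ minimizing $W_q(m,r)$. Run $\operatorname{Refine}(\phi_{q,m,r}P,m,9r,b,s)$ from Lemma E.3 for every $s$ and every power of two $b\in[w_*/4,1]$. Let $C_{r/2}$ consist of all the outputs.
2. **Ascent.** Start with no entries. For $r=1,2,4,\dots,r_{\max}$ and each $m\in M_r$:
   - If no entry is within distance $16r$ of $m$, create the entry $m$ with label $a(m,r)$.
   - Otherwise, take an entry with the largest label among those within $16r$. Raise its label to $a(m,r)$ if the label is smaller.
3. **Polishing.** For each entry $e$, find $\nu\le P$ of largest mass such that $\int q((x-e)/\kappa)\,d\nu\le|\nu|$ for all $q\in\mathcal T$. If $\nu\ne0$, replace $e$ by the mean of $\nu$.
4. Return the entries in order of decreasing label.

### B.3 Guarantees

**Theorem B.2 (Packing).** Let $\mathcal F$ be a finite family of isolated pairs, each with $a(m,r)\ge\alpha$. Suppose that distinct members satisfy $\|m-m'\|\ge8\max\{r,r'\}$. Then
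$$|\mathcal F|\le k+\frac{\varepsilon}{(1-36\eta)\,\alpha}.$$

Let $r_i$ be the least power of two that is at least $\Gamma_0\psi(\tilde w_i)$. Since $w_*\le\tilde w_i\le1$, we have $1\le r_i\le r_{\max}$.

**Theorem B.3 (Descent).** For each $i\in[k]$, some $m\in M_{r_i}$ has $\|m-\mu_i\|\le9r_i$ and $a(m,r_i)\ge w_i$.

**Theorem B.4 (Ascent).** For every $\alpha>0$, at most $k+\varepsilon/((1-36\eta)\alpha)$ entries have label at least $\alpha$. For each $i$, before polishing, some entry within $25r_i$ of $\mu_i$ has label at least $w_i$.

**Theorem B.5 (Polishing).** Polishing moves each entry by at most $\kappa$. If $\tilde\varepsilon_i\le\zeta$ for some $\zeta\in(0,1]$ and $\|e-\mu_i\|\le25r_i$, it moves $e$ to within $2\kappa\zeta\psi(\zeta)$ of the mean of $P_i$.

## Appendix C: Proof of Theorem 3.1

Let $\gamma=\delta w_{\rm low}^4/200$ and $w_*=w_{\rm low}-2\gamma$. We halve all samples, run Algorithm 1 on their empirical measure, and double the output.

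Condition on the event of Lemma H.1. After halving, (B.1) holds with centers $\mu_j/2$. Marking empirical quantities by hats, we have
$$|\hat w_j-w_j|\le2\gamma,\qquad\hat\varepsilon_j\le\varepsilon_j+2\gamma,\qquad\hat\varepsilon\le\varepsilon+2\gamma.$$

**(i) List size and positions.** Let $w\ge w_{\rm low}$. By Theorem B.4, the number of entries with label at least $w-2\gamma$ is at most
$$k+\frac{\varepsilon+2\gamma}{(1-0.18\delta)(1-0.01\delta)\,w}.$$
If $\varepsilon\ge w/2$, then $\varepsilon+2\gamma\le(1+0.02\delta)\varepsilon$, and the fraction is at most $(1+\delta)\varepsilon/w$. If $\varepsilon<w/2$, the fraction is less than one. In both cases the count is at most $k+\lfloor(1+\delta)\varepsilon/w\rfloor$.

All labels are at least $w_*$, so $w=w_{\rm low}$ gives part 1. Taking $w=w_i$ bounds the position of the entry that Theorem B.4 provides for component $i$. Let $\hat\mu_i$ be the corresponding output.

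**(ii) Error.** We have $w_j/2\le\hat w_j\le2w_j$ and $\hat p_j\le2p_j$. By (2.2),
$$\hat o_{ij}=(\hat w_i+\hat p_j)\,\tau\big(\Delta_{ij}/(2\Gamma_1)\big)\le o_{ij}/8.$$
So every neighborhood for $\mathcal X$ is also an empirical neighborhood. The empirical local weight is therefore at least $\tilde w_i/4$. The same inequalities bound the empirical local contamination by $4\zeta_i$. Theorems B.4 and B.5 give
$$\|\hat\mu_i-\mu_i\|\le2\big(50\,\Gamma_0\,\psi(\tilde w_i/4)+\kappa\big)\le\Gamma\psi(\tilde w_i).$$
If $\zeta_i\le1/4$, apply Theorem B.5 with $\zeta=4\zeta_i$. Together with the bound on empirical means in Lemma H.1, it gives
$$\|\hat\mu_i-\mu_i\|\le16\kappa\,\zeta_i\psi(\zeta_i)+w_{\rm low}^2\le\Gamma\zeta_i\psi(\zeta_i).$$

**(iii) Running time.** As is customary for sum-of-squares algorithms, we ignore numerical precision and treat bounded convex programs with efficient separation oracles as solvable in polynomial time [17].

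The set $\mathcal T$ has a semidefinite description of size $(d+1)^{O(t)}$. The minimum of $q(x-y)$ over $y$ in a ball is a convex program by (T2), and its value is concave in $q$. Thus $W_q(m,R)$ is convex in $q$, and both minimizing it and checking (B.2) are convex programs. The series in (B.2) converges geometrically because $W_q\le1$, so only logarithmically many terms matter.

The constraints defining a core, and those of the polishing step, are linear in $\nu$. A violated one is found by maximizing a concave function over $\mathcal T$.

Finally, Theorem B.2 for the trivial decomposition $P=P_0$ gives $|M_r|\le2/w_*$. There are $O(\log(d/(\delta w_*)))$ radii, and each call to Refine returns at most $n$ points. The total time is $\operatorname{poly}(n)$.

**(iv) Components without certificates.** Reinterpret $f\preceq g$ everywhere, including in the definition of positive functionals, as "$g-f$ is nonnegative". Sums of squares are nonnegative, so every step except (iii) remains valid. ∎

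## Appendix D: Proof of Theorem B.2

For $q\in\mathcal T$, let $K_q=\{z:q(z)\le1/\eta\}$. This is a closed convex set containing $0$. Let $\nu$ be an $(m,r)$-core, with $c=1$, or a weak one, with $c=2$. We use three facts.

- **(F1)** At most $c\eta|\nu|$ of the mass of $\nu$ lies outside $m+K_q+B_r$. In particular, at least half lies inside.
- **(F2)** If a closed convex set $G$ is at distance at least $r+h$ from $m$, with $h>0$, then $\nu(G)\le c|\nu|\tau(h)$.
- **(F3)** $P(m+2K_q+B_{24R})\le2W_q(m,R)$.

Fact (F1) is Markov's inequality. For (F2), choose a unit vector $u$ with $\langle x-m,u\rangle\ge r+h$ on $G$, and apply Markov's inequality to the tests $\langle z,u\rangle^s/c_s$. For (F3), note that $\eta q(2z/3)\le4/9$ for $z\in K_q$, so the window exceeds $1/2$ on the set in question.

### D.1 Cores overlap little

**Lemma D.1.** Let $(m,r)$ be isolated, and let $\nu$ be an $(m,r)$-core of mass $a=a(m,r)$. For $l$ in a finite set $J$, let $\nu_l$ be a weak $(m_l,r)$-core, where $\sum_l\nu_l\le P$ and $\Delta_l:=\|m_l-m\|\ge4r$. Suppose each $l$ has a *witness*: an isolated pair $(m_l',r_l')$ with
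$$r_l'\le\Delta_l/4,\qquad\|m_l'-m\|\le2\Delta_l,\qquad a(m_l',r_l')\le2|\nu_l|.$$
Then $\big|\nu\wedge\sum_l\nu_l\big|\le18\eta a$.

*Proof.* We may assume $J\ne\emptyset$. We construct a convex set that contains most of $\nu$ and little of $\sum_l\nu_l$.

*Step 1: one witness controls all nearby cores.* Let $l_*$ minimize $|\nu_l|/\tau(\Delta_l/4)$, and let $\Lambda$ be the minimum. Write $\Delta=\Delta_{l_*}$. Let $(m',r')$ be the witness of $l_*$, let $q_*$ be its test in (B.2), and put $K_*=K_{q_*}$.

Choose $R\in\{r',2r',\dots\}$ with $\Delta/8<R\le\Delta/4$. Then $m+B_{4r}\subseteq m'+B_{3\Delta}\subseteq m'+B_{24R}$. By (F3) and (B.2),
$$P(m+2K_*+B_{4r})\le2W_{q_*}(m',R)\le\frac{2\eta\,a(m',r')}{\tau(R)}\le4\eta\Lambda.$$
Let $I=\{l:m_l\in m+K_*+B_{3r}\}$. For $l\in I$, (F1) places half of $\nu_l$ in $m+2K_*+B_{4r}$. Hence $\sum_{l\in I}|\nu_l|\le8\eta\Lambda$. By the minimality of $\Lambda$,
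$$\sum_{l\in I}\tau(\Delta_l/4)\le8\eta.\tag{D.1}$$

*Step 2: the convex set.* Let $q_0$ be the test for $(m,r)$ in (B.2), let $K_0=K_{q_0}$, and let $u_l=(m_l-m)/\Delta_l$. Define
$$G=(m+K_0+B_r)\cap(m+K_*+B_r)\cap\bigcap_{l\in I}\{x:\langle x-m,u_l\rangle\le r+\Delta_l/4\}.$$
This set is closed and convex, and it contains $m$. By (F1), (F2) and (D.1), $\nu(G^c)\le10\eta a$.

Every $m_l$ is at distance at least $2r$ from $G$. For $l\notin I$ this follows from the second set in the intersection. For $l\in I$ the distance is at least $3\Delta_l/4-r\ge2r$.

*Step 3: the other cores put little mass in $G$.* For $R\in\{r,2r,\dots\}$, let
$$J_R=\{l:R\le\operatorname{dist}(m_l,G)-r<2R\}.$$
These sets partition $J$. If $l\in J_R$, then $\nu_l(G)\le2|\nu_l|\tau(R)$ by (F2). Moreover $m_l\in m+K_0+B_{2r+2R}$, so (F1) places half of $\nu_l$ in $m+2K_0+B_{5R}$. By (F3), $\sum_{l\in J_R}|\nu_l|\le4W_{q_0}(m,R)$. Therefore
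$$\sum_l\nu_l(G)\le8\sum_R\tau(R)\,W_{q_0}(m,R)\le8\eta a.$$
The overlap is at most $\nu(G^c)+\sum_l\nu_l(G)\le18\eta a$. ∎

### D.2 Counting the candidates

List $\mathcal F$ as $(m_1,\rho_1),(m_2,\rho_2),\dots$ with nondecreasing radii. Let $\nu_l$ be an $(m_l,\rho_l)$-core of mass $a_l=a(m_l,\rho_l)$.

**Making the cores disjoint.** Define $\nu_l'=(\nu_l-\sum_{h<l}\nu_h')_+$. Then $\sum_{h\le l}\nu_h'=\max_{h\le l}\nu_h\le P$. We claim that
$$|\nu_l'|\ge(1-18\eta)a_l.$$
Suppose this holds for all $h<l$. Each such $\nu_h'$ retains at least half of $\nu_h$, so it is a weak $(m_h,\rho_h)$-core and hence a weak $(m_h,\rho_l)$-core. The pair $(m_h,\rho_h)$ is a witness for it. Lemma D.1, applied at $(m_l,\rho_l)$, proves the claim for $l$.

**Owners.** Call $l$ *owned* if some $j\in[k]$ has $\|\mu_j-m_l\|<4\rho_l$ and $w_j\ge a_l/2$. Fix one such $j$ as its *owner*. The open balls of radius $4\rho_l$ about the points $m_l$ are disjoint, so owners are distinct. Let $k_0$ be the number of owned indices and $U$ the number of the others.

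Fix an unowned $l$. Let $J_l$ consist of all owners and all $j\in[k]$ with $w_j\ge a_l/2$. Each $P_j$ is a $(\mu_j,\rho_l)$-core. We check the remaining hypotheses of Lemma D.1 for $j\in J_l$.

- If $w_j\ge a_l/2$, then $\|\mu_j-m_l\|\ge4\rho_l$ because $l$ is unowned. The pair $(m_l,\rho_l)$ is itself a witness.
- If $j$ owns $h$, then $\|\mu_j-m_l\|\ge8\max\{\rho_l,\rho_h\}-4\rho_h\ge4\max\{\rho_l,\rho_h\}$. Also $\|m_h-m_l\|\le\|\mu_j-m_l\|+4\rho_h\le2\|\mu_j-m_l\|$ and $a_h\le2w_j$. So $(m_h,\rho_h)$ is a witness.

The lemma gives $|\nu_l\wedge\sum_{j\in J_l}P_j|\le18\eta a_l$.

**Charging.** Split $\nu_l'=\sum_{j=0}^k\nu_{lj}$, where $\nu_{lj}(x)=\nu_l'(x)P_j(x)/P(x)$. Then $\sum_l\nu_{lj}\le P_j$. For unowned $l$, the pieces with $j\in J_l$ have total mass at most $18\eta a_l$. Every $j\in[k]\setminus J_l$ is a non-owner with $a_l>2w_j$. Dividing by $a_l$ gives
$$1-36\eta\le\frac{|\nu_{l0}|}{\alpha}+\sum_{j\text{ non-owner}}\frac{|\nu_{lj}|}{2w_j}.$$
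Summing over unowned $l$, we obtain
$$(1-36\eta)\,U\le\frac\varepsilon\alpha+\frac{k-k_0}2.$$
Since $1-36\eta\ge1/2$ and $|\mathcal F|=k_0+U$, the theorem follows. ∎

## Appendix E: Proof of Theorem B.3

### E.1 Windows around a true mean

Fix $i$. For a neighborhood $N$ of $i$ and $j\notin N$, we have $\Delta_{ij}>0$. Set
$$u_j=\frac{\mu_j-\mu_i}{\Delta_{ij}},\qquad H_j=\{x:\langle x-\mu_i,u_j\rangle\ge\Delta_{ij}/2\},\qquad H(N)=\bigcup_{j\notin N}H_j.$$

**Lemma E.1.** Every neighborhood $N$ of $i$ satisfies
$$(P-P_i)\big(H(N)^c\big)\le p(N)-w_i+\sum_{j\notin N}w_j\tau(\Delta_{ij}/2).$$
In particular, $P(H(N)^c)\le p(N)+w_i$.

*Proof.* For $j\notin N$ we have $V_j\subseteq H_j$. So the outliers outside $H(N)$ lie in cells indexed by $N$. Together with the components in $N\setminus\{i\}$, they have mass at most $p(N)-w_i$. For $j\notin N$, Markov's inequality gives $P_j(H_j^c)\le w_j\tau(\Delta_{ij}/2)\le o_{ij}$. ∎

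**Lemma E.2.** If $r\ge r_i$ and $\|m-\mu_i\|\le9r$, then some $q\in\mathcal T$ satisfies
$$\sum_{R\in\{r,2r,\dots\}}\tau(R/144)\,W_q(m,R)\le\eta w_i.$$

*Proof.* Let $N$ attain $\tilde w_i$. For $j\notin N$, let $s_j$ attain the minimum in $\tau(\Delta_{ij}/12)$. Put
$$q(z)=\frac1\eta\sum_{j\notin N}\Big(\frac{12\langle z,u_j\rangle}{\Delta_{ij}}\Big)^{s_j}.$$
This is a combination of the tests $\langle z,u_j\rangle^{s_j}/c_{s_j}$ with coefficients $\tau(\Delta_{ij}/12)/\eta$. Since $\sum_{j\notin N}\tau(\Delta_{ij}/\Gamma_1)\le1$, the coefficients sum to at most $(12/\Gamma_1)^2/\eta\le1$. Thus $q\in\mathcal T$.

Let $R\ge r$ and $N_R=N\cup\{j:\Delta_{ij}<132R\}$, which is again a neighborhood. Suppose that $j\notin N_R$, $x\in H_j$ and $\|y-m\|\le24R$. Then
$$\langle x-y,u_j\rangle\ge\Delta_{ij}/2-33R\ge\Delta_{ij}/4,$$
so $\eta q((x-y)/3)\ge1$. The window therefore vanishes on $H(N_R)$, and Lemma E.1 gives
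$$W_q(m,R)\le2p(N)+\sum_{j\notin N:\ \Delta_{ij}<132R}p_j.$$
By (2.2), $\sum_{h\ge0}\tau(2^hx)\le\frac43\tau(x)$. The sum in the lemma is thus at most
$$\frac43\Big(2p(N)\,\tau\Big(\frac r{144}\Big)+\sum_{j\notin N}p_j\,\tau\Big(\frac{\Delta_{ij}}{132\cdot144}\Big)\Big)\le\frac43\Big(\frac{144}{\Gamma_0}\Big)^2(2w_i+w_i)\le\eta w_i.$$
We used $r\ge\Gamma_0\psi(w_i/p(N))$ for the first term. For the second, we used $\Gamma_1\ge132\Gamma_0$ and the definition of a neighborhood. ∎

### E.2 Refining a center

**Lemma E.3.** There is a procedure $\operatorname{Refine}(\xi,m,\rho,b,s)$ that takes a measure $\xi$ on $n$ points, solves a semidefinite program of size $\operatorname{poly}(n,(d+1)^s)$, and returns at most $n$ points. Suppose that $\|\mu-m\|\le\rho$ and that some $\nu\le\xi$ of mass $b$ satisfies
$$\int\langle x-\mu,v\rangle^s\,d\nu\preceq4bc_s\|v\|^s.\tag{E.1}$$
Then some output $\hat y$ satisfies $\|\hat y-\mu\|^2\le4\rho\,(4c_s|\xi|/b)^{1/s}$.

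*Proof.* Translate so that $m=0$. The variables are linear functionals on polynomials of degree at most $2s$ in $y\in\mathbb R^d$: one functional $\tilde{\mathbb E}$, and one $\tilde{\mathbb E}_x$ for each atom $x$ of $\xi$. Write $\omega_x=\tilde{\mathbb E}_x1$. Minimize $\sum_x\xi(x)\omega_x^2$ subject to the following constraints.

1. $\tilde{\mathbb E}_x$ and $\tilde{\mathbb E}-\tilde{\mathbb E}_x$ are positive for every $x$.
2. $\tilde{\mathbb E}1=1$, and $\tilde{\mathbb E}\|y\|^{2h}\le\rho^{2h}$ for $h=1,\dots,s$.
3. $\sum_x\xi(x)\omega_x=b$.
4. As polynomials in $z$, $\ \sum_x\xi(x)\,\tilde{\mathbb E}_x\langle x-y,y-z\rangle^s\preceq4bc_s(2\rho^2+2\|z\|^2)^{s/2}$.

Return $\hat y_x=\tilde{\mathbb E}_xy/\omega_x$ for each $x$ with $\omega_x>0$. Return nothing if the program is infeasible.

*Feasibility.* Let $\tilde{\mathbb E}$ be evaluation at $\mu$, and let $\tilde{\mathbb E}_x=(\nu(x)/\xi(x))\tilde{\mathbb E}$. Constraints 1–3 are immediate. Constraint 4 follows from (E.1) and $\|\mu-z\|^2\preceq2\rho^2+2\|z\|^2$.

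First-order optimality against this feasible point, followed by Cauchy–Schwarz, shows that the optimum satisfies
$$\sum_x\nu(x)\omega_x\ge\sum_x\xi(x)\omega_x^2\ge b^2/|\xi|.\tag{E.2}$$

*Accuracy.* We have $\|y-\mu\|^2=\langle x-\mu,y-\mu\rangle-\langle x-y,y-\mu\rangle$. Nonnegative binary forms are sums of squares, so
$$\|y-\mu\|^{2s}\preceq2^{s-1}\big(\langle x-\mu,y-\mu\rangle^s+\langle x-y,y-\mu\rangle^s\big).$$
Apply $\nu(x)\tilde{\mathbb E}_x$ and sum over $x$. By constraints 1 and 2 and by (E.1), the first terms sum to at most
$$4bc_s\,\tilde{\mathbb E}\|y-\mu\|^s\le4bc_s\,\tilde{\mathbb E}(2\|y\|^2+2\rho^2)^{s/2}\le4bc_s(2\rho)^s.$$
The second terms are nonnegative and $\nu\le\xi$. So constraint 4 at $z=\mu$ bounds their sum by the same quantity. Comparing with (E.2), some $x$ with $\omega_x>0$ has
$$\tilde{\mathbb E}_x\|y-\mu\|^{2s}/\omega_x\le(4\rho)^s\cdot4c_s|\xi|/b.$$
The functional $\tilde{\mathbb E}_x/\omega_x$ obeys Jensen's inequality for even powers, because an even power minus one of its tangent lines is a univariate sum of squares. Applying this first to the coordinates of $y-\mu$ and then to $\|y-\mu\|^2$ shows that the left side is at least $\|\hat y_x-\mu\|^{2s}$. ∎

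### E.3 Induction on the radius

We show that $C_r$ contains a point within $r$ of $\mu_i$, for each power of two $r\in[r_i,r_{\max}]$. This holds for $r_{\max}$, since (B.1) gives $\int\|x-\mu_i\|^2dP_i\le dw_i$.

Suppose $m_0\in C_r$ is such a point. Then $a(m_0,r)\ge w_i$, and Lemma E.2 shows that $(m_0,r)$ is isolated. By the order of the scan, some $m\in M_r$ has $\|m-m_0\|<8r$ and $a(m,r)\ge w_i$. Thus $\|m-\mu_i\|\le9r$. For $r=r_i$ this is the assertion of the theorem.

For the inductive step, let $\xi=\phi_{q,m,r}P$ be the measure chosen by the algorithm at $m$. By Lemma E.2 and the minimality of $q$,
$$|\xi|\,\tau(r/144)\le\eta w_i.$$
Since $\phi_{q,m,r}(x)\ge1-\eta q(x-\mu_i)$, the measure $\phi_{q,m,r}P_i$ has mass at least $(1-\eta)w_i$. Take the power of two $b\in(w_i/4,w_i/2]$, and scale this measure down to a measure $\nu$ of mass $b$. Then $\nu\le\xi$ and $\nu\le P_i$, so (E.1) holds with $\mu=\mu_i$.

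As $\eta\le1/16$, we have $\tau(r/144)\le b/(4|\xi|)$. Equivalently, $\psi(b/(4|\xi|))\le r/144$. For the best $s$, Lemma E.3 returns a point whose squared distance to $\mu_i$ is at most $4\cdot9r\cdot r/144=(r/2)^2$. ∎

## Appendix F: Proofs of Theorems B.4 and B.5

### F.1 Ascent

After $(m,r)$ is processed, some entry within $16r$ of $m$ has label at least $a(m,r)$. Labels never decrease, so Theorem B.3 gives the second claim.

For the first claim, consider the entries $e$ with final label at least $\alpha$. Let $(m_e,\rho_e)$ be the pair at which the label of $e$ first became at least $\alpha$. This pair is isolated, has $a(m_e,\rho_e)\ge\alpha$, and satisfies $\|e-m_e\|\le16\rho_e$. Each step affects at most one entry, so the pairs are distinct.

Suppose that $e$ reached $\alpha$ before $e'$ did. If $\rho_e=\rho_{e'}$, then $\|m_e-m_{e'}\|\ge8\rho_{e'}$ by the construction of $M_{\rho_e}$.

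Otherwise $\rho_e\le\rho_{e'}/2$. We must have $\|e-m_{e'}\|>16\rho_{e'}$, since otherwise the step at $m_{e'}$ would have selected an entry whose label was already at least $\alpha$. Hence
$$\|m_e-m_{e'}\|>16\rho_{e'}-16\rho_e\ge8\rho_{e'}.$$
Theorem B.2 now bounds the number of these pairs. ∎

### F.2 Polishing

The quadratic tests show that the mean of any nonzero feasible $\nu$ is within $\kappa$ of $e$.

Now suppose $\tilde\varepsilon_i\le\zeta\le1$, and let $N=\{i\}\cup\{j\ne i:p_j\le o_{ij}\}$. By (2.3),
$$p(N)-w_i+\sum_{j\notin N}o_{ij}\le\zeta w_i.\tag{F.1}$$
So $N$ is a neighborhood and $\tilde w_i\ge1/2$. It follows that $\|e-\mu_i\|\le50\sqrt2\,\Gamma_0\le\kappa/2$. By (T2), every test satisfies
$$q\big((x-e)/\kappa\big)\le\tfrac12q(x-\mu_i)+\tfrac12.$$
Thus $P_i$ is feasible, and the optimal $\nu$ has mass $a\ge w_i$.

For $j\notin N$ we have $\tau(\Delta_{ij}/\Gamma_1)\le1$, so $\Delta_{ij}\ge\Gamma_1$. On $H_j$, therefore, $\langle x-e,u_j\rangle\ge\Delta_{ij}/4=\kappa\Delta_{ij}/\Gamma_1$. Markov's inequality gives $\nu(H_j)\le a\,\tau(\Delta_{ij}/\Gamma_1)$. Using Lemma E.1, then $a\ge w_i$, and then (F.1),
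$$|(\nu-P_i)_+|\le\nu(H(N))+(P-P_i)(H(N)^c)\le\frac a{w_i}\Big(p(N)-w_i+\sum_{j\notin N}o_{ij}\Big)\le\zeta a.$$
Hence the probability measures $\nu/a$ and $P_i/w_i$ have a common part of mass at least $1-\zeta$.

For a unit vector $u$, both measures give $\langle x-e,u\rangle^s$ expectation at most $\kappa^sc_s$. Remove the common part and apply Hölder's inequality to the two remainders. The means then differ along $u$ by at most $2\kappa c_s^{1/s}\zeta^{1-1/s}$. Minimizing over $s$ gives $2\kappa\zeta\psi(\zeta)$. ∎

## Appendix G: Proof of Proposition 3.4

**Case (a).** Let $\mathcal X$ be uniform on $k+h$ points at mutual distance more than $2R$. Declare a uniformly random set of $k$ of them to be the components. The first $k+h-1$ entries miss at least one point, and that point is a component with probability $k/(k+h)=1-\varepsilon$. By averaging, some fixed choice of components has at least this failure probability.

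**Case (b).** Put $\Delta=\psi(1/K)$. Let $\mathcal X$ consist of $2\ell$ independent blocks, each uniform on $\{\pm\Delta e_1,\dots,\pm\Delta e_K\}\subset\mathbb R^K$. A block $Z$ has vanishing odd moments, and
$$\mathbb E\langle Z,v\rangle^s=\frac{\Delta^s}K\sum_jv_j^s,\qquad\frac{\Delta^s}K\le c_s.$$
This polynomial in $v_1^2,\dots,v_K^2$ is dominated coefficientwise by the Gaussian moment $c_s\|v\|^s$. By the multinomial expansion, the same holds for any collection of independent blocks. The difference is then a sum of squares of monomials.

Conditioning on the value of one block therefore writes $\mathcal X$ as a uniform mixture of $2K$ certifiably bounded distributions. Their means are the vectors $\pm\Delta e_j$ in that block. Choose the block at random, keep $k$ of these distributions as components, and call the rest outliers.

All possible means, over all blocks, are at mutual distance at least $\sqrt2\Delta\ge\psi(w)$. Each output is thus at distance less than $\psi(w)/2$ from at most one of them. So $\ell$ outputs serve at most $\ell$ of the $2\ell$ blocks. The output is independent of the chosen block, and averaging gives the claim.

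**Case (c).** Choose $b_j\in[0,w_j\tau(\Delta_{ij})]$ for $j\ne i$, with $\sum_{j\ne i}b_j=w_i$. Form a new $j$-th component from mass $w_j$ at $\mu_j$ and mass $b_j$ at $\mu_i$. It is supported on a line. With $\pi=b_j/(w_j+b_j)$, its $s$-th central moment along that line is
$$\Delta_{ij}^s\big(\pi(1-\pi)^s+(1-\pi)\pi^s\big)\le\pi\Delta_{ij}^s\le\tau(\Delta_{ij})\Delta_{ij}^s\le c_s.$$
Since $\langle u,v\rangle^s\preceq\|v\|^s$ for a unit vector $u$, the new component is certifiably bounded. ∎

## Appendix H: Concentration bounds

**Lemma H.1.** Let $\gamma=\delta w_{\rm low}^4/200$. For $n=(dt)^{O(t)}\gamma^{-O(1)}\log(2/\beta)$, with probability at least $1-\beta$, the empirical measure of $n$ samples from $\mathcal X$ splits as $P_0+\dots+P_k$ so that for all $j\ge1$:

1. $\big||P_j|-w_j\big|\le2\gamma$, $\ P_0(V_j)\le\varepsilon_j+2\gamma$, and $|P_0|\le\varepsilon+2\gamma$.
2. $\int\langle x-\mu_j,v\rangle^s\,dP_j\preceq2|P_j|c_s\|v\|^s$ for all $s$.
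3. The mean of $P_j$ is within $w_{\rm low}^2$ of $\mu_j$.

*Proof.* For $x\sim D_j$, let $Z=x-\mu_j$. The power mean inequality gives $\mathbb E\|Z\|^t\le d^{t/2}c_t$. So $T=(d^{t/2}c_t/\gamma)^{1/t}$ satisfies $\Pr(\|Z\|>T)\le\gamma$. Assign to $P_j$ the samples drawn from component $j$ with $\|Z\|\le T$, and assign all other samples to $P_0$.

Consider the numbers $|P_0|$ and $P_0(V_j)$, and the entries of the tensors $\int Z^{\otimes h}dP_j$ for $0\le h\le t$. Each is an average of $n$ independent variables bounded by $T^t\le(dt)^{t/2}/\gamma$. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$ all of them are within $\gamma d^{-t}$ of their expectations. This gives part 1.

For part 2, flatten the deviation of the order-$s$ tensor into a symmetric matrix $E$. Its operator norm is at most $\gamma$, so
$$(v^{\otimes s/2})^\top E\,v^{\otimes s/2}\preceq\gamma\|v\|^s.$$
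Truncation subtracts a sum of squares from the population moment. The empirical moment is therefore $\preceq(w_j+\gamma)c_s\|v\|^s$, and $w_j+\gamma\le2|P_j|$.

For part 3, $\mathbb EZ=0$ and Cauchy–Schwarz give $\|\mathbb E[Z\mathbf 1_{\|Z\|\le T}]\|\le\sqrt\gamma$. The mean of $P_j$ is thus within $(\gamma+w_j\sqrt\gamma)/(w_j/2)\le w_{\rm low}^2$ of $\mu_j$. ∎
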